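# A Nearly Optimal Approximation Scheme for Weighted Completion Time with Controllable Processing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduling with controllable processing times is studied under two criteria, the total weighted completion time and the total compression cost. Each job has a fixed weight and a finite list of modes, each specifying a machine type, a processing time and a cost. There are arbitrarily many machines of $\tau$ types, and no release dates or precedence constraints. A randomized scheme is derived which approximates the sum of the criteria, and the whole trade-off curve in both criteria, within a factor $1+\varepsilon$. Its running time is $2^{\tilde O(\tau/\sqrt\varepsilon)}$ times a polynomial in the input length. Under the exponential time hypothesis (ETH), the exponent is optimal up to logarithmic factors. For $\tau=1$, the lower bound already holds for Vickson's single machine problem, which is also shown to be strongly NP-hard.

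## 1. Problems TWC (one machine) and MTWC (many modes and machines)

In problem TWC, due to Vickson [23], jobs $j=1,\dots,n$ are sequenced on one machine and their processing times $p_j$ are chosen:

$$\sum_j w_jC_j+\sum_j v_j(u_j-p_j)\to\min,\qquad\text{subject to } p_j\in[l_j,u_j].$$

Here $C_j$ is the completion time of job $j$. For a fixed sequence the objective is linear, so only the values $l_j$ and $u_j$ are needed.

Problem TWC is NP-hard [13, 24]. Janiak, Kovalyov, Kubiak and Werner [16] expressed the case $l_j=0$ as a positive half-product and obtained a FPTAS. Faster schemes for such functions followed [9, 18]. For arbitrary $l_j$, a PTAS whose degree grows with $1/\varepsilon$ can be deduced from the speed augmentation result of [12] by exchanging times and weights. A convex resource model on one machine is treated in [11]. For parallel machines, the best published guarantee known to us is $3/2$ [25].

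We determine how the running time must depend on $\varepsilon$, for TWC and for the following more general problem.

**Problem MTWC:** There are $m_\theta$ identical machines of type $\theta=1,\dots,\tau$. Job $j$ has an integer weight $w_j>0$ and a finite list of *modes* $(\theta,p,c)$ with integers $p,c\ge0$. In this mode, the job runs without preemption for $p$ time units on a machine of type $\theta$, at cost $c$. All jobs are available at time zero. The criteria are
$$F_1=\sum_j w_jC_j,\qquad F_2=\sum_j c_j .$$

The problem covers identical and unrelated machines, discrete compression with arbitrary costs, and job rejection (a mode with $p=0$). Denote the input length by $L$.

Theorem 1 gives a randomized scheme with running time $2^{\tilde O(\tau/\sqrt\varepsilon)}L^{O(1)}$. Given attainable bounds on $F_1$ and $F_2$, it meets both within a factor $1+\varepsilon$; we do not claim to meet the cost bound exactly. Theorem 2 shows that, under ETH, the exponent is optimal up to logarithmic factors. It also shows that the FPTAS of [16] cannot be extended to arbitrary $l_j$ unless P = NP.

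Approximation schemes for fixed processing times are given in [1, 8, 22]. Chen, Tao and Verschae [4] found the exponent $1/\sqrt\varepsilon$ for load balancing on identical machines and asked about weighted completion times. That problem is the one-mode, one-type case of MTWC.

The main difficulty is that we can afford a relative resolution of only $\sqrt\varepsilon$, while rounding errors add up along a machine. We therefore record a few moments of the places where jobs start and end. The job sequences are then rebuilt at random, so that the error carried by every job has nearly the same centered Gaussian law. Such errors do not accumulate, and only their squares affect the expected cost.

Several ingredients come from earlier work:

- the area and quadratic descriptions of $F_1$ [7, 21], greedy assignment [2], and geometric time windows [1];
- iterated rounding [3] and state trimming [14, 16];
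- moment matching [5] and the preservation of a Gaussian error [19];
- the expansion used in Lemma 4, which is that of Han and Niles-Weed [10].

## 2. Areas and fractional solutions

Let $B,V>0$ be given, and suppose that a *target* solution with $F_1\le B$ and $F_2\le V$ exists. We may assume $m_\theta\le n$. When a single type is discussed, the index $\theta$ is omitted.

Let $\delta$ be a sufficiently small power of $1/2$. Until the end of the proof of Theorem 1, put $\varepsilon=\delta^2$ and $\lambda=\log_2(1/\varepsilon)$. Round the processing times up so that every ratio $p/w_j$ has at most $\lambda+1$ significant binary digits, and multiply $B$ by $1+\varepsilon$. Then scale the costs so that $V=B$.

Draw a sequence of pieces with lengths $p_r$ and weights $w_r$ as a polygonal *line* in the plane $(C,W)$ of elapsed time and remaining weight. The *area* below the line is
$$\sum_{r<s}p_rw_s+\tfrac12\sum_r p_rw_r .$$
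It equals the sum of the weights times the middle times of the pieces. It also equals the sum of the lengths times the middle heights.

The area is least in Smith's order, that is, by non-decreasing ratio $\rho_r=p_r/w_r$. The line is then convex and its area is $\frac12\|\Phi\|^2$. Here $\Phi(\rho)$ is the total weight of the pieces with ratio above $\rho$, and the norm is that of $L^2(0,\infty)$. For such a line,
$$\mu(\rho):=\int_0^\rho\Phi=\sum_r\min\{p_r,\rho w_r\}=\min_{(C,W)\text{ on the line}}(C+\rho W).\tag{1}$$
The minimum is attained at every point of a piece with ratio $\rho$. Adding a piece $(p,w)$ raises the least area by $w\mu(p/w)+wp/2$. We also use
$$\|\Phi+\Phi'\|^2\le\|\Phi\|^2/(1-\beta)+\|\Phi'\|^2/\beta,\qquad 0<\beta<1.\tag{2}$$
If all machines follow Smith's order and $A$ is their total area, then $F_1=A+\frac12\sum_jw_jp_j$.

**Lemma 1** A solution with $F_1+F_2\le6B$ can be found in polynomial time.

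*Proof.* Add the jobs one at a time, choosing the mode and machine that increase $F=F_1+F_2$ least. Compare each choice with that of the target, whose data we mark by a star. Since the functions $\Phi_i$ of the machines only grow,
$$F\le\sum_j(c_j^*+w_jp_j^*)+\sum_i\langle\Phi_i^*,\Phi_i\rangle\le F_2^*+2F_1^*+\tfrac14\sum_i\|\Phi_i\|^2\le3B+F/2.\qquad\square$$

Using this *greedy* solution, define $T_j=C_j+c_j/w_j+B/\sum_iw_i$. Then $\sum_jw_jT_j\le7B$.

A *fractional solution* $x$ fixes one mode for every job. It puts a fraction $x_{ij}$ of job $j$, that is, a piece $(x_{ij}p_j,x_{ij}w_j)$, on each machine $i$ of the right type. The remaining fraction $x_{0j}$ is *deferred*. Let $c(x)$ be the total cost of all $n$ modes, and let $A(x)$ be the total area in Smith's order. Define
$$G(x)=A(x)+\sum_j\big((1-x_{0j})\,w_jp_j/2+x_{0j}\,w_jT_j/\varepsilon\big).$$

**Lemma 2** Each of the following can be done in time polynomial in the data and $1/\varepsilon$.

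(a) An integral $x$ can be turned into a solution with $F_1\le G(x)/(1-\varepsilon)$ and $F_2\le c(x)+\varepsilon G(x)$.

(b) A job $j$ can be made integral while $G$ grows by at most $w_jp_j/2$.

(c) A set of jobs of one type with $P/2\le p_j\le P$ and $\omega/2\le w_j\le\omega$ can be made integral while $G$ grows by $O(\lambda mP\omega)$.

*Proof.* (a) Give the deferred jobs their greedy modes and machines. On their own, they have $F_1+F_2$ at most the sum of their values $w_jT_j$. Apply (2) with $\beta=\varepsilon$.

(b) When $x$ changes, $G$ changes by a linear term plus $\frac12\sum_i\|\Delta\Phi_i\|^2$. Place $j$ at random with probabilities $x_{ij}$, $i\ge0$. The linear term has mean zero, and the quadratic term has mean at most $w_jp_j/2$. Take the best outcome.

(c) Call a variable of these jobs *floating* if it lies in $(0,1)$. Let $q$ be the number of floating variables. They belong to at most $q/2$ jobs.

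In one round, form groups of floating variables, each group on one machine. Keep fixed all other variables, the sum for each job, and $\sum w_jx_{ij}$ over each group. Move to a vertex of this polytope that minimizes the linear term.

In the first round, group equal ratios. Then $\Delta\Phi_i=0$, and there are $O(m/\varepsilon)$ groups. Counting the positive variables at a vertex gives $q=O(m/\varepsilon)$ afterwards.

In each later round, sort the floating variables of each machine by ratio and group them in consecutive fours, leaving out at most three. At most $q/2+q/4$ variables remain floating. Moreover, $|\Delta\Phi_i|\le6\omega$, and $\Delta\Phi_i$ vanishes beyond $2P/\omega$. Hence $G$ grows by $O(mP\omega)$. After $O(\lambda)$ rounds we have $q\le m$, and (b) finishes the rounding. $\square$

## 3. Plans

Put
$$\eta=\varepsilon^{120},\qquad\gamma=\eta^2,\qquad d=2\log_2(1/\eta),\qquad t_k=\varepsilon^{-4k}.$$
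Job $j$ has *class* $k$ if $t_k\le\varepsilon^2T_j<t_{k+1}$. *Epoch* $k$ is the interval $[t_k,t_{k+1})$. It consists of $4\lambda$ *phases* $[2^a,2^{a+1})$. The *window* of class $k$ consists of epochs $k$ and $k+1$.

The index $k$ runs from the least class $k_0$ to the greatest class plus one. The number $H$ of pairs (type, phase) is polynomial in $L$ and $\lambda$.

A *frame* specifies the following for each type and each phase $a$.

- A power of two $\Gamma_a$ with $B/H\le m2^a\Gamma_a\le22B$. The *units* of the phase are $2^a$ for time and $\Gamma_a$ for weight. Its *grid* consists of the points whose coordinates, in these units, are multiples of $\gamma$.
- A sequence of $K=O(\lambda/\delta)$ *junctions*. In the units of the phase, a junction $u$ is a square of side $32\delta$ in $[1/2,4]\times[0,4]$ with corners at multiples of $\delta$. It carries a ratio $r_u\in\{\varepsilon,2\varepsilon,\dots,2\varepsilon^{-8}\}$. *Local coordinates* identify the square with $[0,1]^2$.

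The junctions of a type are ordered by phase and then by position in the sequence. The *size* of the frame is $\Lambda=\sum m2^a\Gamma_a$, summed over all types and phases.

A *slot* has a type and a class $k$. It is a segment from a *tail* $(S,U)$ to a *head* $(C,W)$. Its length is $C-S\ge0$, its weight is $U-W\ge0$, and its area is $(U-W)(S+C)/2$. Each end is a grid point attached to a junction that contains it and belongs to the window of class $k$. The junction of the tail precedes that of the head. There are two exceptions.

- A *source* has an unattached tail with $S=0$. If $k>k_0$, its head is attached in a phase with $2^a\ge t_k/\varepsilon$.
- A *sink* has an unattached head $(S,0)$.

A slot is empty, holds one job, or is a *container*. A job in a slot has the slot's class and type, and its $p_j$ and $w_j$ do not exceed the slot's length and weight. A source has the weight of its job, or zero if it is empty. Sinks are empty.

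A container runs from a junction $u$ to the next junction of the same phase. Its *capacity*, in the units of the phase, is $\min\{\text{weight},\text{length}/r_u\}$. Let $Y_u$ be the total capacity of the containers starting at $u$.

A slot *enters* epoch $k$ if it is a source of class $k$, or if it has class $k-1$ and its head, but not its tail, is attached in epoch $k$.

A *plan* consists of a frame, a multiset of slots, and a mode for each job. Each job is deferred, held by one slot, or *divided*. Division is allowed only if
$$p_j\le\varepsilon T_j,\quad\text{or}\quad p_j/(2\delta)\text{ lies in a phase }a\text{ of the job's window and }w_j\le2\delta\Gamma_a.\tag{3}$$
A divided job has a fraction $f_{ju}$ for each junction $u$ of its type in its window, a *pooled* fraction $f_j$, and a deferred fraction. These fractions are multiples of $\eta$, and their sum lies in $[1-\varepsilon,1]$.

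Write $[\,\cdot\,]$ for rounding up to a multiple of $\gamma^2/n$. A plan must satisfy four conditions for each type.

- **(P1)** At each junction, for each exponent $\alpha=(\alpha_1,\alpha_2)$ with $0\le|\alpha|\le d$, the sums of the monomial $x^\alpha$ over the heads and over the tails differ by at most $\eta m$. Here $x$ denotes local coordinates.
- **(P2)** At each junction $u$, in the units of its phase, $\sum_j[f_{ju}w_j]\le(1+\eta)Y_u$ and $\sum_j[f_{ju}p_j]\le(1+\eta)r_uY_u$.
- **(P3)** At most $(1+\eta)m$ slots enter each epoch.
- **(P4)** For each class $k$, its jobs satisfy $\sum_j[f_jp_j/t_k]\le3m$.

The *cost* of a plan is the total cost of its modes. Its *value* is the total area of its slots, plus $w_jT_j/\varepsilon$ per unit of job $j$ that is deferred, plus $w_jp_j/2$ per unit that is held, pooled or assigned to a junction.

A plan is *strict* if the constants $\eta$, $1+\eta$, $1+\eta$, $3$ in (P1)–(P4) can be replaced by $\eta/2$, $1$, $1$, $2$, and each junction has at most $m$ heads and $m$ tails.

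**Lemma 3** There is a strict plan of size at most $22B$, cost at most $B$ and value at most $(1+O(\varepsilon))B$.

*Proof.* Fix the modes of the target. For each type, let $\bar W(t)$ be the height at time $t$ of Smith's line when every job is split evenly among the $m$ machines. It is zero after the line ends. By convexity, the numbers $m\int\bar W$ sum to at most $B$ over the types.

Call job $j$ *fluid* if $p_j\le\varepsilon T_j$ or $w_j\le2\delta\bar W(p_j/(2\delta))$, and *whole* otherwise. Let $x$ minimize $G$ among the fractional solutions with these modes in which all whole jobs are integral. Then $G(x)\le B$. Draw the lines of $x$ in Smith's order. A *cut point* is a point of a line that is not interior to a whole job.

*Consequences of optimality.* The following hold for each type.

(i) *The cut points form a chain, along which $C$ does not decrease and $W$ does not increase.* Exchanging the parts of two lines after cut points $(C,W)$ and $(C',W')$ changes the area by $-(C-C')(W-W')$. This change must be non-negative.

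(ii) *Fluid ratios do not decrease along the chain.* The derivative of $A$ in $x_{ij}$ is $w_j\mu_i(\rho_j)$. Hence fluid of ratio $\rho$ lies only on machines with least $\mu_i(\rho)$. By (1), its points minimize $C+\rho W$ over all lines. If a point with fluid ratio $\rho$ strictly precedes one with ratio $\rho'$, then
$$\rho(W-W')\le C'-C\le\rho'(W-W').$$
This forces $W>W'$ and $\rho\le\rho'$.

(iii) *Every piece of job $j$ ends by time $T_j/\varepsilon$, and $p_j\le2T_j/\varepsilon$ unless $j$ is entirely deferred.* Deferring a whole job saves at least $w_jC_j$. Deferring fluid saves $w_j\mu_i(\rho_j)+w_jp_j/2$ per unit. Neither saving can exceed $w_jT_j/\varepsilon$. In particular, a job of class $k$ ends before $t_{k+2}$.

(iv) *A whole job starting at time $S$ has $p_j>\delta S$.* Moving it to another machine does not help, so $S\le\mu_i(\rho_j)$ for each other machine $i$. For its own machine, this follows from (1). Average over $i$ and apply (1) to the evenly split line, with $t=p_j/(2\delta)$. This gives $S\le t+\rho_j\bar W(t)<p_j/\delta$.

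*Scales.* Let $W_a$ be the greatest height of a cut point in phase $a$, or zero if there is none. By (i), all cut points before time $2^a$ have height at least $W_a$. A whole job that ends at time $2^a$ or later is at most half finished at time $2^{a-1}$. Hence every line has height at least $W_a/2$ throughout $[2^{a-2},2^{a-1}]$. Therefore $\sum m2^aW_a\le8B$.

Let $\Gamma_a$ be the least power of two that is at least $W_a$, $\bar W(2^a)$ and $B/(Hm2^a)$. Then $\Lambda\le2(8+2+1)B=22B$. By (iii), every fluid job that is not entirely deferred satisfies (3).

*Cells.* In the units of phase $a$, cut the chain wherever a coordinate passes a multiple of $\delta$. Also cut it wherever the fluid ratio passes $\varepsilon^{-8}$, or a value $r<\varepsilon^{-8}$ for which $\ln(1+r)$ is a multiple of $\delta$. By (i) and (ii), this gives $O(\lambda/\delta)$ *cells* per phase.

By (iv), no whole job has both ends in one cell. The closure of the cut points of one line in a cell is therefore a *stretch* of fluid, possibly a single point. Consecutive stretches of a line touch or are joined by a whole job.

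Call a cell *flat* if it contains fluid of ratio above $\varepsilon^{-8}$. Flat cells carry weight at most $\varepsilon^8$ per machine and phase. Replacing their stretches by chords adds at most $\varepsilon^8\Lambda$ to the area.

In any other cell containing fluid, divide the total length of the fluid by its total weight. Round the quotient up to a positive multiple $r$ of $\varepsilon$. Change the length $p$ of each fluid piece in the cell to $p'=rw$. Then $|p'-p|\le3\delta(p+w)$, so these changes total at most $6\delta$ per machine and phase. Times in phase $a$ thus move by at most $12\delta2^a$, and heights do not move.

Within a cell, $0\le\sum(p'-p)\le\varepsilon\sum w$, and the heights are at most $1$ and differ by at most $\delta$. The area is linear in the lengths, so it grows by at most
$$\varepsilon\sum w+\delta\sum|p'-p|$$
in this cell. The total growth is at most $7\varepsilon\Lambda$. All stretches are now straight.

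*Slots.* Give each cell two consecutive junctions, an entry and an exit. Their common square covers the moved stretches with a margin for the rounding below. Give the entry the ratio $r$, where defined. Each stretch becomes a slot from entry to exit. This slot is a container if the cell contains fluid and is not flat, and it is empty otherwise.

Join consecutive stretches by a slot from exit to entry, which holds the whole job between them or is empty. Slots without a job take the epoch of their tail as their class. Discard everything before time $t_{k_0}$, except the whole jobs that start there. End each line that has a stretch with a sink.

A whole job of class $k$ has $p_j>\varepsilon T_j\ge t_k/\varepsilon$. If it starts in $x$ at a point $(S,U)$ with $S<t_k$, make its slot a source, which does not increase its area. End the preceding stretch, if there is one, with a sink. That sink has area at most $2SU\le2\varepsilon p_jU$. The area below the job is at least $p_jU/2$, so these sinks have total area $O(\varepsilon B)$.

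If the first stretch of a line is not preceded by a whole job, put an empty source of class $k_0$ before it. At most one slot of each line enters each epoch, which gives (P3).

Round attached heads down and to the right onto the grid. Round attached tails up and to the left, by at least one and at most two grid steps. A window spans a factor $\varepsilon^{-8}$ in time, so the areas grow by $O(\gamma K\varepsilon^{-8}B)$ in total. At each junction, heads and tails coincided in pairs before this rounding. The sums in (P1) therefore differ by $O(d\gamma/\delta)m\le\eta m/2$.

*Fractions.* Jobs that are entirely deferred in $x$ remain deferred. For every other fluid job, of class $k$, proceed as follows.

- Pool the part lying before $t_k$. These parts have total length at most $mt_k$, which gives (P4).
- Defer any later part in a flat cell, together with the part deferred in $x$. A part in a flat cell of phase $a$ costs at most $\varepsilon^{-7}2^a$ per unit weight, so the value grows by at most $\varepsilon\Lambda$.
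- Assign each remaining part to the entry of its cell.

Round all fractions down to multiples of $\eta$. Each job loses at most $(8\lambda K+2)\eta\le\varepsilon$. Before the grid rounding, the containers of a cell had ratio exactly $r_u$ and were large enough in total. That rounding increased both $Y_u$ and $r_uY_u$ by at least $\gamma^2$. This gives (P2). $\square$

## 4. Turning a plan into a schedule

Let $\sigma=100$, and let $\varphi_x$ be the density of $N(x,\sigma^2I)$ on $\mathbb R^2$. Its formula extends holomorphically to $x\in\mathbb C^2$. For multisets $X,Y\subset[0,1]^2$ of the same size $N$, define
$$\Delta=\sum_\alpha2^{-|\alpha|}\Big|\sum_{x\in X}x^\alpha-\sum_{y\in Y}y^\alpha\Big|.$$
Let $h$ be holomorphic with values in a Hilbert space, and suppose $\|h\|\le M$ on the polydisc $|x_1|,|x_2|\le2$. Cauchy's estimates give
$$\Big\|\sum_{X}h(x)-\sum_{Y}h(y)\Big\|\le M\Delta.\tag{4}$$

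**Lemma 4** Add independent $N(0,\sigma^2I)$ vectors to the points of $X$ and of $Y$. If $\Delta\le1$, the laws of the two resulting unordered multisets have total variation distance at most $\Delta$.

*Proof.* Put $\bar\varphi=N^{-1}\sum_X\varphi_x$ and $g_x=\varphi_x/\bar\varphi-1\in L^2(\bar\varphi)$. Each $g_x$ has mean zero, and $\sum_Xg_x=0$. On the polydisc, convexity of $1/t$ gives
$$\|g_x\|^2\le\max_{y\in X}\int\frac{|\varphi_x|^2}{\varphi_y}-1=\max_{y\in X}e^{|x-y|^2/\sigma^2}-1\le e^{18/\sigma^2}-1\le\vartheta^2,\qquad\vartheta=\tfrac1{20}.$$

Multiply functions by the symmetrized tensor product. It is commutative and associative, and $\|fg\|\le\|f\|\|g\|$. Let $e_t(X)$ and $q_s(X)$ be the elementary symmetric polynomials and the power sums of the $g_x$, $x\in X$.

List the noisy points in random order. Their density relative to $\bar\varphi^{\otimes N}$ is the average of $\prod_i(1+g_{x_i}(z_i))$ over all orders. This equals
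$$\sum_{S\subseteq\{1,\dots,N\}}\binom N{|S|}^{-1}e_{|S|}(X)(z_S).$$
The same holds for $Y$, with the same $\bar\varphi$. Terms with different $S$ are orthogonal. Hence the squared $L^2$ distance between the two densities is
$$\sum_{t=1}^N\binom Nt^{-1}\|e_t(X)-e_t(Y)\|^2.\tag{5}$$

Newton's identities say that $\sum_te_t=\exp\big(\sum_s(-1)^{s-1}q_s/s\big)$. We have $q_1(X)=0$ and $\|q_s(X)\|\le N\vartheta^s$. By (4), $\|q_s(X)-q_s(Y)\|\le\Delta\vartheta^s$.

Fix $t$ and put $u=\frac12\sqrt{t/N}$. Give a series with homogeneous parts $f_s$ the submultiplicative norm $\sum_s(u/\vartheta)^s\|f_s\|$. The exponent for $X$ has norm at most $N\sum_{s\ge2}u^s/s\le t/4$. The two exponents differ by at most $\Delta$ in norm. Therefore
$$\|e_t(X)-e_t(Y)\|\le(\vartheta/u)^te^{t/4}(e^\Delta-1).$$
Since $\binom Nt\ge(N/t)^t$, term $t$ of (5) is at most $4\Delta^2(4\vartheta^2\sqrt e)^t$. These terms sum to at most $\Delta^2$. $\square$

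A *linking* pairs the heads with the tails at each junction. We use the following result of [17]. Given a positive rational matrix, a permutation can be sampled with probability proportional to the product of its entries. The total variation error is at most $\eta$, and the time is polynomial in the input length and $1/\eta$.

**Lemma 5** Fix a type and a phase. Suppose that each junction has equally many heads and tails, at most $2m$, and that (P1) holds with $2\eta$ in place of $\eta$. A random linking with the following property can be generated in time polynomial in $m$ and $1/\varepsilon$.

There are random vectors $\zeta_s\sim N(0,\sigma^2I)$, one for each slot $s$ with an end attached in the phase. They may depend on each other and on the linking. For a link from the head $x$ of $s$ to the tail $y$ of $s'$, put $e=(x+\zeta_s)-(y+\zeta_{s'})$, in local coordinates. Then
$$\mathbb E\sum_{\text{links}}|e|^2\le\varepsilon^2m .$$

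*Proof.* By the choice of $d$, the heads and tails at each junction have $\Delta\le10\eta m$. Put $\nu=\eta^{1/20}=\varepsilon^6$, and call a link *bad* if $|e|>2\nu$. It suffices to obtain $O(\nu mK)$ bad links in expectation. Indeed, $|e|\le\sqrt2+|\zeta_s|+|\zeta_{s'}|$, and each slot is in at most two links. Thus $\mathbb E\sum|e|^4=O(mK)$. The Cauchy–Schwarz inequality then gives $\mathbb E\sum|e|^2=O(\sqrt\nu\,mK)\le\varepsilon^2m$.

*Case $m>\eta^{-1/2}$.* Choose all $\zeta_s$ independently. Tile $[-1/\nu,1/\nu]^2$ by $O(\nu^{-4})$ squares of side $\nu$. At each junction, link as many noisy heads and tails as possible within the same tile. Link the rest arbitrarily.

For a tile $Z$, the function $h(x)=\int_Z\varphi_x$ is bounded by $2$ on the polydisc. By (4) and a variance bound, the expected imbalance in $Z$ is $O(\eta m+\sqrt m)=O(\nu^5m)$. A point misses all tiles with probability $O(\nu)$. Each junction therefore has $O(\nu m)$ bad links in expectation.

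*Case $m\le\eta^{-1/2}$.* Give independent Gaussian vectors to the slots whose head, but not tail, is attached in the phase. Process the junctions in order. At the current junction, the noisy heads $z=x+\zeta_s$ are known. Sample a bijection $\pi$ from tails to heads with probability proportional to $\prod_y\varphi_y(z_{\pi(y)})$. Give the slot with tail $y$ the vector $z_{\pi(y)}-y$. Every link then has $e=0$.

Call a slot *open* if it has received its vector and its head has not been processed. Suppose that the open vectors are independent Gaussians. If the multiset of the $z$ had the law of the noisy tails, Bayes' formula would make the new vectors independent Gaussians. They would also be independent of the other open vectors. By Lemma 4, one step therefore moves the joint law of the open vectors at most $\Delta+O(\eta)$ away from that of independent Gaussians.

These errors add up over the junctions. Hence the law of each vector is within $O(K\sqrt\eta)$ of $N(0,\sigma^2I)$. In the analysis, replace each vector by an exactly Gaussian one that differs from it with this probability. The expected number of bad links is $O(mK^2\sqrt\eta)=O(\nu mK)$.

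In both cases, polynomially many bits of the Gaussian vectors and of the densities suffice. Their rounding is absorbed in the stated errors. $\square$

**Lemma 6** From a plan of size and value $O(B)$, one can generate an integral $x$ with the same modes and
$$\mathbb E\,G(x)\le\text{value}+O(\lambda\varepsilon B).$$
The time is polynomial in the length of the plan, $L$ and $1/\varepsilon$.

*Proof.* We treat each type separately.

*Paths.* By (P1) with $\alpha=0$, the numbers of heads and tails at a junction differ by at most $\eta m$. Equalize them by adding empty sources or sinks, called *patches*. A patch has the class of its junction's epoch and is exempt from the phase restriction on sources. Patches add $O(\eta K\Lambda)$ to the area, and (P1) now holds with $2\eta$.

At most $m'=\lfloor(1+\varepsilon)m\rfloor$ slots now enter any epoch. Every linking arranges the slots into *paths* from sources to sinks. Call a path *alive* from the class of its source to the epoch of its last junction. A path alive in epoch $k$ contains a slot that enters epoch $k$, namely its first slot with head in epoch $k$ or later. Hence at most $m'\le2m$ paths are alive in any epoch. A path visits a junction at most once, so Lemma 5 applies. Use it in every phase.

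*Area of the paths.* Number the slots of a path $1,2,\dots$. Let $W_t$ and $U_t$ be the heights of the head and tail of slot $t$. Let $(\alpha_t,\beta_t)$ be the tail of slot $t+1$ minus the head of slot $t$. Put $E_t=\sum_{r\ge t}\beta_r$. The path ends at height zero, so the total weight after slot $t$ is
$$V_t=W_t+E_t=U_{t+1}+E_{t+1}.$$
Run the slots consecutively from time zero. The resulting area is the sum of the slot areas minus $\sum_t\alpha_tV_t$.

Put $h_a=32\delta2^a$ and $v_a=32\delta\Gamma_a$. A path has at most $K$ links in phase $a$, each with $|\alpha_t|\le h_a$ and $|\beta_t|\le v_a$. Hence, at a link in phase $a$,
$$V_t=O(\lambda)\sum_{b\ge a}\Gamma_b.\tag{6}$$
Likewise, a path whose last junction is in phase $a$ has length $O(\lambda2^a)$.

Let $f,\dots,l$ be the links of a path in phase $a$. Write $\xi_t$ and $e_t$ for the time components of the vectors in Lemma 5. Then $\alpha_t=h_a(\xi_t-\xi_{t+1}-e_t)$. Summation by parts gives
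$$-\frac1{h_a}\sum_{t=f}^l\alpha_tV_t=\Big(-\xi_fW_f+\sum_{t=f+1}^l\xi_t(U_t-W_t)+\xi_{l+1}U_{l+1}\Big)+\big(\xi_{l+1}E_{l+1}-\xi_fE_f\big)+\sum_{t=f}^le_tV_t .$$
We sum this identity over the paths and consider its three parts.

Whether a slot arrives in the phase, lies inside it or leaves it does not depend on the linking. The first part thus sums to a fixed linear combination of centered variables. Its expectation is zero.

For the second part, let $\beta^{(b)}$ be the sum of the $\beta_t$ of a path in phase $b$. This sum telescopes to $v_b$ times a difference of two Gaussian components and at most $K$ residuals. By Lemma 5,
$$\mathbb E\sum_{\text{paths}}(\beta^{(b)})^2=O(mv_b^2).$$
Also $E_f=\sum_{b\ge a}\beta^{(b)}$ and $E_{l+1}=\sum_{b>a}\beta^{(b)}$. By the Cauchy–Schwarz inequality, the second parts contribute, over all phases, at most
$$O(m)\sum_{a\le b}h_av_b=O(\delta^2)\sum_bm2^b\Gamma_b .$$

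For the third part, Lemma 5 gives $\mathbb E\sum|e_t|=O(\varepsilon\sqrt K\,m)$ in each phase. By (6), its total contribution is $O(\delta\lambda\varepsilon\sqrt K\,\Lambda)=O(\varepsilon\Lambda)$.

Altogether, the expected area of the paths exceeds the area of the slots by at most $O(\varepsilon\Lambda)$.

*Machines.* The lifetimes of the paths are intervals. Color them with $m'$ colors, and run the paths of each color in chronological order on one machine. The paths preceding a path with a source of class $k$ end in distinct earlier epochs. They delay it by $O(\lambda t_k)$, and not at all if $k=k_0$.

If $k>k_0$ and the source is not a patch, the source has length at least $t_k/(2\varepsilon)$. The delay then multiplies the area of the path by $1+O(\lambda\varepsilon)$. By (6), the paths that start with patches add only $O(\lambda^2\eta K\Lambda)$.

*Contents.* Scale the fractions of each divided job so that they sum to one. Give a container of capacity $y$ starting at $u$ the share $y/Y_u$ of every fraction $f_{ju}$. By (P2), the contents of each slot exceed its length and weight by a factor of at most $1+O(\varepsilon)$. In Smith's order, the line of the contents lies below its chord. Replacing the slots by their contents therefore multiplies the area by at most $1+O(\varepsilon)$.

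If $m'>m$, merge in pairs the $2(m'-m)$ machines of least area. By (2), this costs another factor $1+O(\varepsilon)$.

Spread the pooled fractions evenly over the $m$ machines. Run on their own in order of class, those of class $k$ finish by time $O(t_k)=O(\varepsilon^2T_j)$, by (P4). Their area is thus $O(\varepsilon^2B)$. By (2) with $\beta=\varepsilon$, adding them multiplies the area by $1+O(\varepsilon)$ and adds $O(\varepsilon B)$.

*Rounding.* Only divided jobs are fractional. Apply Lemma 2(b) to those with $p_j\le\varepsilon T_j$, at a total cost of $O(\varepsilon B)$.

Group the others by type, by the phase $a$ in (3), and by the integer $s\ge0$ with $2^{-s}\delta\Gamma_a<w_j\le2^{1-s}\delta\Gamma_a$. Lemma 2(c) costs $O(\lambda\varepsilon2^{-s}m2^a\Gamma_a)$ per group. The total is $O(\lambda\varepsilon\Lambda)$. $\square$

## 5. An approximation scheme for problem MTWC

Fix a class $k$ and the frame of its window. The *items* of the class are its jobs and, for each type, $16\lambda Km$ optional slots without a job. This number suffices for a strict plan. An *option* for a job is a mode together with deferral, a slot, or a vector of fractions. An option for an optional slot is absence, an empty slot, or a container.

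The *statistics* of a choice of options are its contributions to the sums and counts in (P1)–(P4), to the value, and to the cost. Heads and tails are counted separately. All statistics are non-negative and additive over the items.

**Algorithm $S_\varepsilon$**

Step 1. **(Initialization)** Round the data as in Section 2. Find the greedy solution, the numbers $T_j$ and the classes.

Step 2. **(Recursion)** For each class and each frame of its window, place the items at the leaves of a balanced binary tree with $h$ levels. At a leaf, list all options. At an inner node, list all combinations of one entry from each child. At every node, discard the entries with a statistic in (P1)–(P4) above $3m\varepsilon^{-1}$. Keep one entry from each set of entries whose statistics lie in the same intervals. The intervals are $\{0\}$ and those between consecutive powers of $1+\eta/(8h)$.

Step 3. **(Plan)** Form a layered graph. A vertex in layer $k$ is a frame of the window of class $k$ together with an entry at the corresponding root. Join vertices of layers $k-1$ and $k$ if their frames agree on epoch $k$ and (P1)–(P4) hold for that epoch and for class $k$. Check the first epoch in the same way. Round the size and cost contributed by each layer down to multiples of $\varepsilon B/H$. By dynamic programming, find a path of least value with rounded size at most $22B$ and rounded cost at most $(1+\eta)B$.

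Step 4. **(ε-approximate solution)** Apply Lemma 6 to this plan $O(1/\varepsilon)$ times. Take the outcome with least $G$, and apply Lemma 2(a).

**Theorem 1** Let $0<\varepsilon\le1/2$, and suppose that an instance of MTWC has a solution with $F_1\le B$ and $F_2\le V$, where $B,V>0$. With probability at least $1/2$, a solution with $F_1\le(1+\varepsilon)B$ and $F_2\le(1+\varepsilon)V$ can be found in time
$$2^{O(\tau\varepsilon^{-1/2}\log^6(2\tau/\varepsilon))}L^{O(1)} .$$
If every type has one machine, the algorithm is deterministic.

*Proof.* Consider the strict plan of Lemma 3. Its statistics in (P1)–(P4) are at most $2m$, so neither its parts nor their approximations exceed the bound in Step 2. By induction on the tree, each root has an entry whose statistics agree with those of this plan within a factor $1\pm\eta/4$.

By strictness, these entries satisfy (P1)–(P4). The conditions for epoch $k$ involve only classes $k-1$ and $k$. Step 3 therefore finds a plan of size $O(B)$ whose value and cost are at most $(1+O(\varepsilon))B$.

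By Lemma 6 and Markov's inequality, each trial in Step 4 gives $G\le(1+O(\lambda\varepsilon))B$ with probability $\Omega(\varepsilon)$. Lemma 2(a) then bounds both criteria by $(1+O(\lambda\varepsilon))B$. If $m=1$, each junction has at most one head, so the linking is forced and no randomness is used.

Apart from value and cost, a class has
$$D=O(\tau\lambda Kd^2)=O(\tau\lambda^4/\delta)$$
statistics. Each positive one lies between $\varepsilon^{O(\lambda)}/n$ and $3n/\varepsilon$. It therefore falls into one of $(\varepsilon^{-1}\log L)^{O(1)}$ intervals. Value and cost need $(L/\varepsilon)^{O(1)}$ intervals each. The numbers of options per mode and of frames per window are at most $(\varepsilon^{-1}\log L)^{O(D)}$.

The running time is thus $(\varepsilon^{-1}\log L)^{O(D)}L^{O(1)}$. Since $(\log L)^{O(D)}\le D^{O(D)}L^{O(1)}$, it is $2^{O(D\log(D/\varepsilon))}L^{O(1)}$. Running the algorithm with accuracy $\Theta(\varepsilon/\log(1/\varepsilon))$ proves the theorem. $\square$

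**Corollary 1** Within the same time bound, one can compute a set of solutions that, with probability at least $1/2$, approximates every solution within $1+\varepsilon$ in both criteria. Its best member is then a $(1+\varepsilon)$-approximate solution for $F_1+F_2$. For problem TWC, the algorithm is deterministic.

*Proof.* Use accuracy $\varepsilon/3$ and all relevant bounds $B,V$ of the form $\frac12(1+\varepsilon/3)^i$, $i\ge0$. Repeat each run $O(\log(L/\varepsilon))$ times. The criteria are integers, so the bound $1/2$ handles the value zero. $\square$

## 6. Single machine scheduling and a matching lower bound

ETH states that 3-SAT cannot be solved in time $2^{o(n)}$, where $n$ is the number of variables. By [15], it then cannot be solved in time $2^{o(s)}$, where $s$ is the number of clauses. For randomized schemes we assume the randomized version of ETH.

We use Dinur's PCP theorem [6], followed by the linear-size degree reduction of [20]. There are constants $\ell,c_0,\kappa>0$ and a polynomial reduction with the following properties. A formula with $s$ clauses is mapped to a 3-CNF formula with $N\le s\log^{c_0}s$ clauses, in which each variable occurs at most $\ell$ times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment falsifies at least $\kappa N$ of the new clauses.

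**Theorem 2** Problem TWC is strongly NP-hard. Under ETH, there are constants $c,\varepsilon_0>0$ such that $F_1+F_2$ cannot be approximated within $1+\varepsilon$ in time
$$2^{z/\log^cz}L^{O(1)},\qquad z=\tau/\sqrt\varepsilon,$$
in either of the following cases:

(a) problem TWC, where $\tau=1$;

(b) problem MTWC with two modes per job, one machine per type, and $\varepsilon=\varepsilon_0\tau^{-\beta}$, for any fixed integer $\beta\ge0$.

*Proof.* Build a weighted multigraph from the new formula. It has a vertex with *demand* $\ell$ for each literal, a vertex with demand $3$ for each clause, and a special vertex $o$. Its edges are as follows.

- The two literals of each variable are joined by an edge of weight $\ell$.
- Each occurrence of a literal in a clause gives a unit edge between them.
- Each literal is joined to $o$ by enough unit edges to have $\ell$ unit edges in all.
- Each clause is joined to $o$ by two unit edges.

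Every edge is to be assigned to one of its ends. A vertex other than $o$ is *violated* if the weight that it receives differs from its demand.

A satisfying assignment gives an edge assignment without violations. A true literal takes its edge of weight $\ell$ and gives away its unit edges. A false literal takes its unit edges. Each clause receives between one and three edges from literals and completes its demand from $o$.

Conversely, declare a literal true if it receives its edge of weight $\ell$. A false clause that is not violated receives an edge from a false literal, and that literal is then violated. Hence, in the unsatisfiable case, at least $\kappa N/\ell$ vertices are violated.

Let $1\le\tau\le N$ and $R=\lceil7N/\tau\rceil$. Place the vertices other than $o$ at distinct positions $(i,r)$, with $1\le i\le\tau$ and $1\le r\le R$. Place $o$ at $(1,0)$. Let $\Psi_i(\rho)$ be the total demand at the positions $(i,r)$ with $r>\rho$.

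An edge of weight $w$ becomes a job of weight $w$ with one mode for each end. The end $(i,r)$ gives processing time $wr$ on machine $i$. For this mode put
$$g=w\int_0^r\Psi_i+w^2r/2 .$$
Its cost is $g_{\max}-g$, where $g_{\max}$ is the larger of the job's two values of $g$. In Smith's order,
$$F_1+F_2=\tfrac12\sum_i\|\Phi_i-\Psi_i\|^2+Z,\qquad Z=\sum_{\text{jobs}}g_{\max}-\tfrac12\sum_i\|\Psi_i\|^2\le O(NR^2).$$

In the satisfiable case, the optimum is $Z$. The function $\Phi_i-\Psi_i$ is an integer constant on each interval $[r-1,r)$, vanishes beyond $R$, and jumps at every violated vertex. In the unsatisfiable case, the optimum is therefore at least $Z+\kappa N/(4\ell)$.

For a sufficiently small constant $\varepsilon_0$, accuracy $\varepsilon\le\varepsilon_0\tau^2/N^2$ distinguishes the two cases. Doubling all weights and costs makes the data integral.

For (b), take $\tau=\lceil N^{2/(2+\beta)}\rceil$. For (a), take $\tau=1$ and $\varepsilon=\varepsilon_0/N^2$. In both cases $z=O(N)$. With $c=c_0+1$, the stated running time would be $2^{o(s)}$.

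It remains to write the instance with $\tau=1$ as an instance of TWC. Let $l_j<u_j$ be the two processing times of job $j$. The longer mode costs zero, and the shorter has some cost $c_j>0$. Multiply all weights by $M=N^2$, keep the processing times, and set
$$v_j=\lceil Mc_j/(u_j-l_j)\rceil .$$
The optimum becomes $M$ times its former value plus at most $\sum_j(u_j-l_j)=O(N^2)$. This is negligible against the gap $\Omega(N^3)$. All numbers are integers bounded by a polynomial in $N$, which also proves strong NP-hardness. $\square$
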